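# On the Necessity of the Coding Margin in Predictive Sparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive sparse coding fits a dictionary of $k$ atoms in $\mathbb R^d$ together with a linear predictor acting on LASSO codes. Its known generalization bounds assume that the dictionary has $s$-incoherence at least $\mu$ and coding margin $\tau$ on the training sample, and they require a sample size $m$ of order $1/\tau^2$. We determine how far the margin condition can be relaxed, and find two phase transitions. For $\mu\ge 3/4$, the rate $\tilde O(\sqrt{dk/m})$ holds for every positive margin, however small. For $1/2\le\mu<3/4$, an additional term of order $dk\min\{s\log k,\log(1/\tau)\}/m$ appears, which a second, unlabeled sample removes. For $\mu<1/2$, the square root of that term appears, and no learning rule avoids it. In a regime of polynomially related parameters, our upper and lower bounds agree up to constant factors.

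## 1 Introduction

Predictive sparse coding (Mairal et al., 2012) encodes each input by solving a LASSO problem and applies a linear predictor to the code. Both the dictionary and the predictor are learned. The reconstructive version of the problem generalizes with no conditioning assumption on the dictionary (Maurer and Pontil, 2010; Vainsencher et al., 2011), because its loss involves only the optimal value of the LASSO. A predictor reads the minimizer, which can jump when two sets of atoms nearly tie.

Mehta and Gray (2012) excluded such jumps by two conditions. Every $s$ atoms must have a Gram matrix with smallest eigenvalue at least $\mu$. On each training point, all but $s$ atoms must miss the activation threshold $\lambda$ by a margin $\tau$. For predictors of norm at most $r$, their overcomplete learning bound is essentially

$$\sqrt{\frac{dk\log m}{m}}+\frac{dk}{m}\log\frac1{\tau^2\lambda}+\frac{r\sqrt s}{\lambda\mu m},\qquad\text{provided } m>\frac{387}{\tau^2\lambda}.\tag{1}$$

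They asked how close such bounds are to optimal, and left open whether the conditions are essential. Later work retains the margin. The stability radius of Kumagai (2016) is quadratic in it, and the robust generalization bound of Sulam et al. (2020) again requires order $1/\tau^2$ samples. We know of no lower bound that explains its role.

We show that its role depends sharply on $\mu$. When $\mu\ge3/4$, both the proviso and the margin term of (1) can be deleted. When $1/2\le\mu<3/4$, the proviso can be deleted but the margin term cannot. When $\mu<1/2$, deleting the proviso forces the margin under the square root.

**Contributions.**

1. A stability theorem for the LASSO with no margin assumption. Under small dictionary perturbations, either the code barely moves or its possible sparse supports form a short list. (Theorem 1)
2. A learning bound with no proviso on $m$, in which the cost of a small margin is capped according to how far $\mu$ lies below $1/2$ and below $3/4$. (Theorem 2)
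3. Lower bounds showing that both thresholds, both caps, and the dependence on $\log(1/\tau)$ are correct. (Theorem 3 and Corollary 1)

The lower bounds use bit extraction, a technique from neural networks (Bartlett et al., 1998, 2019). Le et al. (2026) and Nguyen and Nguyen (2026) prove lower bounds for classes defined by inner optimization problems, using objectives designed for the purpose. Here the objective must be a LASSO whose incoherence is close to the largest value that permits a tie. Our use of geometrically decreasing scales resembles that of Mairal and Yu (2012). The upper bound combines the luckiness approach (Shawe-Taylor et al., 1998; Mehta and Gray, 2012) with sign-pattern counting (Goldberg and Jerrum, 1995). Balcan et al. (2022) used the same piecewise algebraic structure to tune the elastic net.

### 1.1 The predictive sparse coding problem

Let $P$ be a distribution on pairs $(x,y)$ with $x$ in the unit ball of $\mathbb R^d$, and let $\Pi$ be its input marginal. The training sample $\mathbf z\sim P^m$ has inputs $\mathbf x$ and empirical measure $P_{\mathbf z}$. A dictionary $D\in\mathbb R^{d\times k}$ has atoms $D_j$ of norm at most one. Unlabeled norms are Euclidean or operator norms. For $\lambda\in(0,1]$, the encoder is

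$$\varphi_D(x)\in\arg\min_z\ \tfrac12\|x-Dz\|^2+\lambda\|z\|_1,$$

with ties broken by any fixed rule. A hypothesis $f=(D,w)$, with $\|w\|\le r$, predicts $f(x)=\langle w,\varphi_D(x)\rangle$. The loss $\ell(y,\cdot)$ is $L$-Lipschitz with values in $[0,b]$. We make the usual measurability assumptions. The letters $c,C$ denote positive absolute constants.

The *correlation* of an atom is its inner product with the residual $\rho=x-Dz$. A code $z$ is optimal exactly when

$$|\langle D_j,\rho\rangle|\le\lambda\ \text{ for all }j,\qquad \langle D_j,\rho\rangle=\lambda\operatorname{sign}z_j\ \text{ if }z_j\neq0.\tag{2}$$

Hence the optimal residual $\rho_D(x)$ is the projection of $x$ onto $\{\rho:\|D^T\rho\|_\infty\le\lambda\}$. It is unique and $1$-Lipschitz in $x$.

## 2 Conditions and main results

Fix an integer $1\le s<k$ and a number $\mu\in(0,1]$. The first two definitions are those of Mehta and Gray.

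**Definition 1 ($s$-incoherence).** $\mu_s(D)$ is the minimum of $\|Dv\|^2$ over $s$-sparse unit vectors $v$. Let $\mathcal D_\mu=\{D:\mu_s(D)\ge\mu\}$.

**Definition 2 ($s$-margin).** The *slack* of atom $j$ at $x$ is $\lambda-|\langle D_j,\rho_D(x)\rangle|$. The $(s+1)$th smallest slack is $\mathrm{margin}_s(D,x)$.

For $\tau\in[0,1]$, let $\mathcal F_{\mu,\tau}(\mathbf x)$ consist of the hypotheses with $D\in\mathcal D_\mu$ and $\mathrm{margin}_s(D,x)>\tau$ at every training point. We allow $\tau=0$. The condition then says only that at most $s$ atoms have zero slack, which makes the code unique and $s$-sparse.

**Definition 3 (Cells).** For $\eta\in(0,1]$, two dictionaries are *$\eta$-close* if corresponding atoms are within distance $\lambda^3\eta^2/18$. An *$\eta$-cell* is a set of pairwise $\eta$-close members of $\mathcal D_\mu$. Given a cell, let $Z(x)$ be the set of all LASSO minimizers at $x$ for all of its dictionaries. Let $Z_s(x)$ be the $s$-sparse members of $Z(x)$, and let $N(x)$ be the number of distinct sign vectors in $Z_s(x)$.

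**Theorem 1 (Stability Dichotomy).** *There is an absolute constant $C_1\ge1$ such that, with $\gamma=C_1s^3\eta/\sqrt\mu$, every $\eta$-cell and every $x$ in the unit ball satisfy both of the following.*

*(a) Either $\operatorname{diam}Z_s(x)\le\gamma$, or $N(x)\le k^{C(1+(1/2-\mu)_+s)}$.*

*(b) Either $\operatorname{diam}Z(x)\le\gamma$, or $N(x)\le k^{C(1+(3/4-\mu)_+s)}$.*

*Proof sketch.* For $\mu$ near $1/2$, an $s$-sparse code can nearly tie with a distant $s$-sparse code only if almost $s$ of its coefficients are large. For $\mu$ near $3/4$, the same holds when the competing code is arbitrary. Large coefficients keep their signs under small changes, so few indices remain free. The full proof is in Appendix A. ∎

### 2.1 Main results

Put $K=dkm(1+Lr/b)/(\lambda\mu)$. For $\theta\in\{1/2,3/4\}$, define

$$H_\theta=dk\Big(\log K+\min\big\{(\theta-\mu)_+\,s\log k,\ \log(1/\tau)\big\}\Big),$$

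where $\log(1/0)=\infty$.

**Theorem 2 (Two-Threshold Learning Bound).** *For every $m$, with probability at least $1-\delta$, all $f\in\mathcal F_{\mu,\tau}(\mathbf x)$ satisfy*

$$(P-P_{\mathbf z})\,\ell(\cdot,f)\le Cb\left(\sqrt{\frac{H_{1/2}+\log(2/\delta)}{m}}+\frac{H_{3/4}}{m}\right).\tag{3}$$

*Suppose further that $\hat f$ is chosen from $\mathbf z$ and that $\mathbf x''\sim\Pi^m$ is an independent unlabeled sample. With probability at least $1-\delta$, if $\hat f\in\mathcal F_{\mu,\tau}(\mathbf x)$ has positive margin on $\mathbf x''$, then it satisfies (3) without the last term.*

For the lower bounds, take labels $\pm1$ and the ramp loss $\ell(y,u)=\min\{1,(1-yu)_+\}$, so that $b=L=1$. The best uniform bound in expectation is

$$\mathrm{Gap}(m)=\sup_P\ \mathsf E\sup_{f\in\mathcal F_{\mu,\tau}(\mathbf x)}\big((P-P_{\mathbf z})\,\ell(\cdot,f)\big)_+ ,$$

where an empty supremum is zero. Put $U=dk/\lambda$, $R=\min\{d,k,\lambda^{-2}\}$, and

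$$V_\theta=dk\log(R/s)\,\min\big\{(\theta-\mu)s,\ \log_U(1/\tau)\big\}.$$

**Theorem 3 (Lower Bounds).** *There is an absolute constant $C_0$ such that the following hold whenever $s\ge6$, $R\ge C_0s$, $d\ge C_0s\log(ek/s)$ and $0\le\tau\le U^{-70}$.*

*(i) If $\mu\le 1/2-16/s$ and $r\ge5$, then $\mathrm{Gap}(m)\ge c\min\{1,\sqrt{V_{1/2}/m}\}$. Every learning rule has worst-case expected excess risk of at least this order, even if it knows $\Pi$ and may output any function. The excess is measured against a hypothesis with $D\in\mathcal D_\mu$ and margin above $\tau$ on the whole support of $\Pi$.*

*(ii) Let $\Delta=3/4-\mu$. If $\Delta\ge4/\sqrt s$, $r\ge16/\Delta$ and $\min\{d,k\}\ge C_0s/\Delta$, then $\mathrm{Gap}(m)\ge c\min\{1,V_{3/4}/m\}$. This is witnessed by hypotheses with zero training loss.*

*(iii) If $\mu\le0.9$ and $r\ge U^{19}$, then $\mathrm{Gap}(m)\ge c\min\{1,\sqrt{dk\log(R/s)/m}\}$.*

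*All atoms used in these bounds have unit norm.*

**Corollary 1 (Optimal Rate).** *Fix $\alpha>0$ and $\mu\in(0,0.9]$, and let $s$ be large enough in terms of them. If $R/s\ge K^\alpha$, $r\ge U^{19}$ and $0\le\tau\le U^{-70}$, then*

$$\mathrm{Gap}(m)\asymp\min\left\{1,\ \sqrt{\frac{H_{1/2}}m}+\frac{H_{3/4}}m\right\},$$

*with constants depending only on $\alpha$.*

### 2.2 Discussion of Theorems 2 and 3

The corollary covers, for example, $k=d^2$, $\lambda=d^{-1/2}$ and $s\approx d^{0.9}$, with $m$ and $r$ polynomial in $d$. For fixed $\mu$ and $\tau=0$, it gives the following rates, truncated at one.

| Incoherence | Order of $\mathrm{Gap}(m)$ |
|---|---|
| $3/4\le\mu\le0.9$ | $\sqrt{dk\log K/m}$ |
| $1/2\le\mu<3/4$ | $\sqrt{dk\log K/m}+s\,dk\log K/m$ |
| $\mu<1/2$ | $\sqrt{s\,dk\log K/m}$ |

In the middle row, the labeled sample alone cannot give a small uniform bound until $m$ is of order $sdk\log K$. A hypothesis that passes the check on unlabeled data is certified at order $dk\log K$. Mehta and Gray introduced a second sample for their infinite-dimensional analysis. Our results show that it also saves a factor of $s$ in the overcomplete setting.

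The thresholds correspond to two kinds of tie. Below $1/2$, two sparse codes can tie, so the predictor can jump while remaining sparse. Below $3/4$, a sparse code can tie with a dense one, so the predictor can be sparse on the training sample and jump elsewhere. In both cases the sparse side of the tie needs fewer than $s$ atoms. The spare atoms can act as the layers of a deep network that decides which side wins.

**Remarks on conditions.** Parts (i) and (ii) of Theorem 3 need only constant $r$ when $\mu$ is fixed. Large $r$ is used only to match the base term $dk\log K$. For $\tau>U^{-70}$, the margin changes (3) by at most a constant factor, and we do not claim a matching lower bound there. We have not optimized the exponents $19$ and $70$.

## 3 Tools

### 3.1 Dictionary perturbations and sign patterns

The first lemma is a variant of the Reconstructor Stability Lemma of Mehta and Gray.

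**Lemma 1 (Perturbation).** *Let $D,D'$ be $\eta$-close, with minimizers $z,z'$ and residuals $\rho,\rho'$ at a point of the unit ball. Then $\|D(z-z')\|$, $\|\rho-\rho'\|$ and $|\,\|z\|_1-\|z'\|_1|$ are at most $\eta$. Each slack changes by at most $\eta$.*

*Proof.* Comparison with the zero code gives $\|\rho\|\le1$ and $\|z\|_1\le1/(2\lambda)$. By (2), $\lambda\|z\|_1=\langle\rho,x-\rho\rangle$, which also gives $\|x-\rho\|\le1$. The same facts hold for $z',\rho'$. Thus $(D-D')z$ and $(D-D')z'$ have norm at most $u=\lambda^2\eta^2/36$.

Write $Q_D$ for the objective. Condition (2) and the inequality $Q_{D'}(z')\le Q_{D'}(z)$ give

$$\tfrac12\|D(z-z')\|^2\le Q_D(z')-Q_D(z)\le2u+u^2.$$

Hence $\|D(z-z')\|\le\sqrt{5u}$ and $\|\rho-\rho'\|\le3\sqrt u=\lambda\eta/2$. The bound on the slacks follows. Finally, $\lambda(\|z\|_1-\|z'\|_1)=\langle\rho-\rho',x-\rho-\rho'\rangle$ has magnitude at most $\lambda\eta$. ∎

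The volumetric covering bound partitions $\mathcal D_\mu$ into at most $(73/(\lambda^3\eta^2))^{dk}$ $\eta$-cells. Define the *type* of $D\in\mathcal D_\mu$ at $x$ to be $\operatorname{sign}\varphi_D(x)$ if $\mathrm{margin}_s(D,x)>0$, and $\bot$ otherwise.

**Lemma 2 (Counting Types).** *Fix a cell and at most $2m$ points, each with $N(x)\le N$, where $N\ge1$. As $D$ ranges over the cell, its list of types at these points takes at most $(CskmN)^{dk}$ values.*

*Proof.* For a sign vector $\sigma$ with support $S$, $|S|\le s$, let $z^\sigma$ equal $(D_S^TD_S)^{-1}(D_S^Tx-\lambda\sigma_S)$ on $S$ and zero elsewhere. The type is $\sigma$ exactly when $z^\sigma$ has sign $\sigma$, satisfies (2), and leaves at most $s$ slacks equal to zero. By Cramer's rule, this is decided by the signs of at most $3k$ polynomials of degree at most $2s+1$ in the entries of $D$. There are at most $6kmN$ polynomials in all.

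By Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995), $M$ polynomials of degree at most $p$ in $n$ real variables realize at most $(8epM)^n$ patterns in $\{-,0,+\}^M$. Apply this with $n=dk$. ∎

### 3.2 Symmetrization with exceptional sets

Assign to each hypothesis $f$ in a class an *exceptional set* $E_f$ of inputs. Say that the assignment has *complexity $(H,H')$ at accuracy $\xi$* if the following hold on any $2m$ points.

- There are at most $e^H$ vectors of predictions such that each $f$ is within $\xi$ of one of them at all the points outside $E_f$.
- The sets $E_f$ cut out at most $e^{H'}$ subsets of the points.

**Lemma 3 (Ghost Sample).** *For such an assignment, with probability at least $1-\delta$, every $f$ whose exceptional set misses $\mathbf x$ satisfies*

$$(P-P_{\mathbf z})\ell(\cdot,f)\le b\,\Pi(E_f)+2L\xi+Cb\sqrt{\frac{H+\log(2/\delta)}m},\qquad \Pi(E_f)\le C\,\frac{H'+\log(2/\delta)}m .$$

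*Proof.* Let $\bar\ell_f$ be the loss of $f$, set to zero on $E_f$. Then $P\ell(\cdot,f)\le P\bar\ell_f+b\,\Pi(E_f)$. Suppose some $f$ whose exceptional set misses $\mathbf x$ has

$$P\bar\ell_f-P_{\mathbf z}\ell(\cdot,f)>u+2L\xi+b/\sqrt m.$$

By Chebyshev's inequality, a ghost sample $\mathbf z'$ has $P_{\mathbf z'}\bar\ell_f\ge P\bar\ell_f-b/\sqrt m$ with probability at least $3/4$. Since losses are nonnegative, the vector $g$ approximating $f$ then has $(P_{\mathbf z'}-P_{\mathbf z})\ell(\cdot,g)>u$. Condition on the unordered pairs of corresponding sample points and swap each pair at random. Hoeffding's inequality bounds the probability that such a $g$ exists by $e^{H-mu^2/(2b^2)}$. This proves the first claim.

The second is the $\varepsilon$-net theorem (Blumer et al., 1989). For $um\ge8$, the probability that some $E_f$ of mass above $u$ misses $\mathbf x$ is at most $2e^{H'}2^{-um/2}$. ∎

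### 3.3 Shattering

The next lemma adapts classical arguments to the margin condition.

**Lemma 4 (Shattering).** *Let $X$ have $V\ge2$ points. Suppose that every $\chi:X\to\{\pm1\}$ has a hypothesis $f_\chi$, with dictionary in $\mathcal D_\mu$, such that $\chi f_\chi\ge1$ on $X$.*

*(a) If each $f_\chi$ has margin above $\tau$ on $X$, then $\mathrm{Gap}(m)\ge c\min\{1,\sqrt{V/m}\}$. The same lower bound holds for the minimax excess risk over the $f_\chi$, with $\Pi$ uniform on $X$.*

*(b) If each $f_\chi$ has margin above $\tau$ wherever $\chi=1$, then $\mathrm{Gap}(m)\ge c\min\{1,V/m\}$, witnessed by hypotheses with zero training loss.*

*Proof.* The ramp loss dominates the zero-one loss, and the two agree for $f_\chi$ on $X$.

(a) Take $\Pi$ uniform and the labels fair coins, so every $f_\chi$ has risk $1/2$. Let $Y_x$ be the sum of the labels observed at $x$, and put $u=m/V$. Then $\mathsf EY_x^2=u$ and $\mathsf EY_x^4\le u+3u^2$, so $\mathsf E|Y_x|\ge u/\sqrt{1+3u}$ by Hölder's inequality. The majority labeling has gap $\sum_x|Y_x|/(2m)$, whose mean is at least $1/(2\sqrt{1+3u})$.

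For the excess risk, draw $\chi$ uniformly and let $\mathsf E[y\mid x]=\beta\chi(x)$, with $\beta=\frac14\min\{1,\sqrt{V/m}\}$. Flipping one value of $\chi$ changes the law of the sample by Kullback–Leibler divergence at most $3m\beta^2/V\le3/16$. By Pinsker's inequality, any rule gets each sign wrong with probability at least $1/4$. Each such error costs $\beta/V$.

(b) Let every label be $1$. Spread mass $\beta=\min\{1,(V-1)/(2m)\}$ evenly on $V-1$ points and put the rest on the last point. Let $\chi=1$ exactly at the observed points. Then $f_\chi\in\mathcal F_{\mu,\tau}(\mathbf x)$ has zero training loss. Its risk is the unobserved mass, whose mean is at least $\beta/2$. ∎

## 4 Upper bound

We apply Lemma 3 with two choices of exceptional set. The first ignores the size of the margin, and the second uses it. Write

$$H^0_\theta=dk\big(\log K+(\theta-\mu)_+s\log k\big),\qquad H^\tau=dk\log(K/\tau),$$

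so that $H_\theta=\min\{H^0_\theta,H^\tau\}$.

### 4.1 Useful exceptional sets

Choose $\eta$ so that $\gamma=1/K$ in Theorem 1. Partition $\mathcal D_\mu$ into $K^{Cdk}$ $\eta$-cells, and partition the ball of predictors into $K^{Ck}$ parts of diameter at most $r\lambda\gamma$. Two predictors in the same part, applied to codes within $\gamma$ of each other, give predictions within $\xi=2r\gamma$. Note that $L\xi\le2b/m$.

With $Z(x)$ computed in the cell of $D$, set

$$E_D=\{x:\ \mathrm{margin}_s(D,x)=0\ \text{ and }\ \operatorname{diam}Z(x)>\gamma\}.$$

**Proposition 1.** *The sets $E_D$ have complexity $(CH^0_{1/2},\,CH^0_{3/4})$ at accuracy $\xi$.*

*Proof.* Fix $2m$ points. The trace of $E_D$ is determined by the cell of $D$ and its types at the points where $\operatorname{diam}Z(x)>\gamma$. Theorem 1(b) and Lemma 2 give the second count.

For the first count, group hypotheses by cell, by part, and by their types at the points where $\operatorname{diam}Z_s(x)>\gamma$. Theorem 1(a) and Lemma 2 allow at most $e^{CH^0_{1/2}}$ groups.

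Take two members of a group and a point that is exceptional for neither. We claim that their codes are within $\gamma$. This is immediate if $\operatorname{diam}Z(x)\le\gamma$. Otherwise both margins are positive, so both codes lie in $Z_s(x)$. Either that set has diameter at most $\gamma$, or the codes have the same sign vector. In the latter case Lemma 1 puts them within $\eta/\sqrt\mu\le\gamma$.

At each point, we may therefore represent a group by the prediction of any member for which that point is not exceptional. If there is no such member, any value will do. ∎

For $\tau>0$, take a second partition of $\mathcal D_\mu$ into $(K/\tau)^{Cdk}$ $\min\{\eta,\tau\}$-cells. Let $E'_D$ be the set of inputs at which no dictionary in the new cell of $D$ has margin above $\tau$.

**Proposition 2.** *The sets $E'_D$ have complexity $(CH^\tau,CH^\tau)$ at accuracy $\xi$, and $E_D\subseteq E'_D$.*

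*Proof.* The set $E'_D$ depends only on the cell. At a point outside it, Lemma 1 gives $k-s$ atoms whose slacks are positive throughout the cell. All margins in the cell are therefore positive. All its codes lie on the same $s$ atoms, and so are within $\eta/\sqrt\mu$ of each other. One vector of predictions for each cell and part suffices. ∎

### 4.2 Learning bound

*Proof of Theorem 2.* If $f\in\mathcal F_{\mu,\tau}(\mathbf x)$, then $\mathbf x$ misses $E_D$, and it misses $E'_D$ when $\tau>0$. Apply Lemma 3 to each assignment with failure probability $\delta/3$. Since the gap never exceeds $b$, a term $bu$ may always be replaced by $b\sqrt u$.

If $H^\tau\le H^0_{1/2}$, Proposition 2 gives (3), even without its last term. Otherwise Proposition 1 bounds the gap by the first term of (3) plus $b\,\Pi(E_D)$. The two propositions together give

$$\Pi(E_D)\le C\,\frac{\min\{H^0_{3/4},H^\tau\}+\log(2/\delta)}{m},$$

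which proves (3).

For the last claim, condition on $\mathbf z$. If the exceptional set of $\hat f$ has mass above $\log(3/\delta)/m$, then $\mathbf x''$ misses it with probability at most $\delta/3$. Positive margin on $\mathbf x''$ implies that $\mathbf x''$ misses it. ∎

## 5 Lower bounds

The dictionary has two components. A *switch* consists of two groups of atoms that tie exactly. A *reader* stores $n\log_2q$ labels in each of order $dk$ pairs of entries, and retrieves any one label as a very small component of the residual. Tilting the switch along that component breaks the tie and produces an output of constant size.

Assume the hypotheses of Theorem 3, with $C_0$ sufficiently large. Then $U$ exceeds any required absolute constant. Let $q$ be the largest power of two not exceeding $4R/(C_0s)$, and let $1\le n\le s$. We have

$$q\ge4,\qquad \log q\ge c\log(R/s),\qquad qn\le4R/C_0.$$

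### 5.1 The switch

Take centered regular simplices with $p_+$ and $p_-$ unit vertices in two orthogonal subspaces, both orthogonal to a unit vector $e_0$. Each vertex $u$ gives a switch atom $\nu e_0+\sqrt{1-\nu^2}\,u$. Call the two groups *positive* and *negative*. Both have mean $\nu e_0$.

For $\theta\in\{1/2,3/4\}$, put $\Delta=\theta-\mu$ and $p_+=\lceil(1-\Delta/2)s\rceil$. Choose

$$(p_-,\nu^2)=\begin{cases}\big(p_+,\ 1/(2p_+)\big),&\theta=1/2,\\[2pt] \big(\lceil4s/\Delta\rceil,\ 2/(\Delta s)\big),&\theta=3/4.\end{cases}$$

The first choice is essentially the extremal example of Cai and Zhang (2013), with normalized columns.

**Lemma 5 (Switch).** *Suppose $\Delta s\ge16$, and also $\Delta^2s\ge16$ if $\theta=3/4$. Then the switch has $s$-incoherence at least $\mu+\Delta/10$.*

*Proof.* Let $v$ be an $s$-sparse unit vector, with sums $\Sigma_+$ and $\Sigma_-$ over the two groups. Its image has squared norm at least $(1-\nu^2)(1-\Xi)$, where

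$$\Xi=\frac{\Sigma_+^2}{p_+}+\frac{\Sigma_-^2}{p_-}-\nu^2(\Sigma_++\Sigma_-)^2 .$$

Both $(\Sigma_+-\Sigma_-)^2$ and $\Sigma_-^2$ are at most $s$.

If $\theta=1/2$, then $\Xi=(\Sigma_+-\Sigma_-)^2/(2p_+)$. The squared norm is at least $1-(s+1)/(2p_+)\ge1/2-\Delta/2$.

If $\theta=3/4$, use

$$4\Sigma_+^2\le(1+2/\Delta)(\Sigma_++\Sigma_-)^2+(1+\Delta/2)(\Sigma_+-\Sigma_-)^2$$

and $(1+2/\Delta)/(4p_+)\le\nu^2$. These give

$$\Xi\le\frac{1+\Delta/2}{4(1-\Delta/2)}+\frac\Delta4\le\frac14+\frac{13\Delta}{20}.$$

Since $\nu^2\le\Delta/8$, the squared norm is at least $3/4-4\Delta/5$. ∎

### 5.2 The reader

A *digit* is one of the $q$ vectors $a\in\{\pm1\}^{\log_2q}$.

**Lemma 6 (Digit Maps).** *There are invertible affine maps $T_a(v)=A_av+c_a$ of $\mathbb R^2$, with $\|A_a\|,\|c_a\|\le U^2$, having the following property. If $T_a(v)\in[0,4]^2$, then $v\in[1,3]^2$, and both coordinates of $T_{a'}(v)$ are at most $-2$ for every $a'\ne a$.*

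*Proof.* Take $q$ equally spaced unit vectors $\omega_a$. Let the two coordinates of $T_a(v)$ be

$$8q^2\big\langle q^2\omega_a\pm\omega_a^\perp,\ v-(2,2)-\omega_a/2\big\rangle.$$

The norms of $A_a$ and $c_a$ are at most $41q^4\le U^2$. If $T_a(v)\in[0,4]^2$, adding and subtracting the coordinates gives $\|v-(2,2)-\omega_a/2\|\le1/(2q^2)$. In particular $v\in[1,3]^2$. For $a'\ne a$, the inner product defining $T_{a'}(v)$ is then at most $1+\frac12-q^2\sin^2(\pi/q)\le-\frac52$. ∎

**Lemma 7 (Reader).** *Let $k/2\le k_0\le k$ and $\eta=U^{-6n-16}$. In dimension at most $3d/4$, there are a unit vector $S_*$ and a set $X_0$ of at least $c\,dkn\log q$ points of norm at most $1/2$ with the following property. Every $\chi:X_0\to\{\pm1\}$ has a dictionary $F$ of $k_0$ unit atoms, with $\mu_s(F)\ge0.9$, such that at each $x\in X_0$:*

*(a) all but $2n+4$ atoms have slack at least $2\eta$;*

*(b) $\chi(x)\langle S_*,\rho_F(x)\rangle\ge2\eta$.*

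*If $n=1$, there is also a vector $w$ with $\|w\|\le U^{19}$ and $\chi(x)\langle w,\varphi_F(x)\rangle\ge1$ on $X_0$.*

*Proof.* Put $\epsilon=U^{-3}$ and $\sigma_t=\epsilon^{2t+2}$.

**Wiring.** Introduce the following nodes, at most $4qn$ in all:

- a pair of *inputs* $(0,1),(0,2)$ at level $0$;
- a pair of *gates* $(t,a)$ for each level $t\in[n]$ and digit $a$;
- two *taps* $(t,j,\pm)$ for each $t\in[n]$ and $j\in[\log_2q]$;
- one *output* $*$.

Let $W$ be the symmetric matrix on the nodes with the following nonzero entries. The block whose rows are the pair $(t,a)$ and whose columns are any pair at level $t-1$ is $\epsilon^2A_a$. The entry joining the first gate of $(t,a)$ to the tap $(t,j,a(j))$ is $\epsilon^2$. The entry joining $(t,j,\pm)$ to $*$ is $\pm\epsilon$. Every entry has magnitude at most $\epsilon$, so $\|W\|\le0.01$.

Let $\Gamma$ be diagonal, with entries $0.02$ at the inputs and $1$ elsewhere. Choose vectors $S_u$, indexed by the nodes, with Gram matrix $\Gamma-W\succeq0.01I$. Any prescribed list $\beta$ of inner products with the $S_u$ is attained by a vector in their span of norm at most $10\|\beta\|$.

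**Atoms.** The vectors of the gates and taps are atoms. The others are $k'\ge k/5$ pairs of *memory atoms*, plus one atom in a fresh orthogonal direction if parity requires it.

Let $d'=\lfloor d/8\rfloor$. Choose unit vectors $\Phi_1,\dots,\Phi_{k'}\in\mathbb R^{d'}$ with $s$-incoherence at least $0.95$. Normalized random sign vectors achieve this when $d'\ge Cs\log(ek/s)$ (Baraniuk et al., 2008). Their pairwise inner products have magnitude at most $0.05$.

For $e=1,2$, take a new orthogonal copy of $\mathbb R^{d'}\oplus\mathbb R^{d'+1}$. Using copy $e$, the $e$th atom of memory pair $h$ is

$$S_{(0,e)}+\big(0.98\,\Phi_h\oplus0.14\,\Psi_{h,e}\big),$$

where the unit vectors $\Psi_{h,e}$ will store $\chi$. These atoms have unit norm. For an $s$-sparse coefficient vector, the span of the $S_u$ contributes at least $0.99$ times the squared norm of its gate and tap coefficients. The $\Phi$ coordinates contribute at least $0.98^2\cdot0.95$ times that of its memory coefficients. Hence $\mu_s(F)\ge0.9$.

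**Points.** There is one point $x_{h,i,t,j}$ for each $h\in[k']$, $i\in[d']$, $t\in[n]$ and $j\in[\log_2q]$. In both memory copies it equals $(\lambda/0.98)\Phi_h\oplus(\epsilon/0.14)e_i$. Its inner products with the $S_u$ are

- $\lambda\mathbf 1+\sigma_{t'}c_a$ on each gate pair $(t',a)$ with $t'\le t$;
- $\lambda$ on the two taps $(t,j,\pm)$;
- zero on every other node.

Its squared norm is at most $Cqn\lambda^2\le1/4$.

**Storing the labels.** Fix $(h,i)$, and define digits $a_1,\dots,a_n$ by $a_t(j)=\chi(x_{h,i,t,j})$. Since $W$ is symmetric, each level feeds back into the preceding one. We cancel this feedback by working backward. Starting from $v_n=(2,2)$ and $g_n=0$, set

$$v_{t-1}=T_{a_t}^{-1}(v_t-g_t),\qquad g_{t-1}=\epsilon^4A_{a_t}^Tv_t\qquad(t=n,\dots,1).$$

By Lemma 6 and induction, $v_t\in[1,3]^2$ and $\|g_t\|\le5\epsilon^4U^2\le1$. Store

$$\big(\Psi_{h,1}(i),\Psi_{h,2}(i)\big)=\epsilon(v_0-g_0).$$

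These entries lie in $[0,4\epsilon]$, so the last coordinate can complete each $\Psi_{h,e}$ to a unit vector.

**Verification.** Fix $x=x_{h,i,t,j}$. Let $z^\circ$ have the following coefficients, and zeros elsewhere:

- $\sigma_0v_0$ on memory pair $h$;
- $\sigma_{t'}v_{t'}$ on the gate pair $(t',a_{t'})$, for $1\le t'\le t$;
- $\sigma_{t+1}v_t(1)$ on the tap $(t,j,\chi(x))$.

We compute correlations with $x-Fz^\circ$. On memory pair $h$ they are

$$\lambda\mathbf 1+\sigma_0(v_0-g_0)+\sigma_0g_0-\sigma_0v_0=\lambda\mathbf 1.$$

On a gate pair $(t',a)$ with $t'<t$ they are

$$\lambda\mathbf 1+\sigma_{t'}\Big(T_a(v_{t'-1})+g_{t'}-\mathbb 1[a=a_{t'}]\,v_{t'}\Big).\tag{4}$$

At level $t$, feedback from the active tap replaces the term $\sigma_tg_t$. Thus (4) holds there with error at most $6U^2\sigma_{t+2}$ per gate.

Correct these errors by adding to $x$ a vector in the span of the $S_u$ that is orthogonal to the vectors of all nodes other than the level-$t$ gates. The resulting point $x^\circ$ satisfies

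$$\|x^\circ-x\|\le60\sqrt{2q}\,U^2\sigma_{t+2}\le\tfrac12\epsilon\sigma_{t+1}.\tag{5}$$

Let $\rho^\circ=x^\circ-Fz^\circ$. Formula (4) now holds for every $t'\le t$. It equals $\lambda\mathbf 1$ for $a=a_{t'}$. For other digits, Lemma 6 puts both entries in $(0,\lambda-\sigma_{t'}]$. Both taps $(t,j,\pm)$ have correlation $\lambda$. Every remaining atom has correlation of magnitude at most

$$0.05\lambda+\epsilon+\|z^\circ\|_1\le\lambda/2,$$

because $\|z^\circ\|_1\le7\epsilon^2$.

By (2), $z^\circ$ is optimal at $x^\circ$. All but $2t+4$ slacks there are at least $\sigma_t$. Moreover,

$$\chi(x)\langle S_*,\rho^\circ\rangle=\epsilon\sigma_{t+1}v_t(1)\ge\epsilon\sigma_{t+1}.$$

The residual is $1$-Lipschitz in the input. By (5), these slacks and this signed inner product remain at least $\frac12\epsilon\sigma_{t+1}\ge2\eta$ at $x$. This proves (a) and (b).

If $n=1$, then $\varphi_F(x)$ and $z^\circ$ lie on the same six atoms. By (5) and $\mu_s(F)\ge0.9$, they are within $2\epsilon\sigma_2$ of each other. Give the taps $(1,j,\pm)$ weights $\pm2/\sigma_2=\pm2U^{18}$, and all other atoms weight zero. This $w$ has the required properties. ∎

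### 5.3 Coupling the reader to the switch

*Proof of Theorem 3.* Part (iii) follows from Lemma 7, with $n=1$ and $k_0=k$, and Lemma 4(a).

For parts (i) and (ii), take $\theta=1/2$ and $\theta=3/4$ respectively. Let $\Delta=\theta-\mu$ and

$$n=\Big\lfloor\min\big\{\Delta s/8,\ \tfrac1{70}\log_U(1/\tau)\big\}\Big\rfloor\ge1.$$

Since $\Delta s\ge16$, we have $p_++2n+4\le s$. The switch uses at most $\min\{d,k\}/4$ atoms and dimensions. Place it orthogonally to a reader with $k_0=k-p_+-p_-$ atoms, and call the combined dictionary $D^0$. We shatter the points $x+e_0/2$ with $x\in X_0$. There are at least $cV_\theta$ of them.

Since $\nu\ge1/\sqrt{2s}\ge4\lambda$, the residual of $D^0$ at such a point is

$$\rho^0=\rho_F(x)+(\lambda/\nu)e_0 .$$

Indeed, equal positive coefficients on one switch group produce this residual, and they satisfy (2).

Let $\kappa=\lambda^3\eta^2/36$, with $\eta$ as in Lemma 7. Obtain $D$ from $D^0$ by replacing each switch atom $u$ with

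$$\sqrt{1-\kappa^2}\,u\pm\kappa S_*,$$

using the sign of its group. Atoms keep unit norm and move by at most $2\kappa$. Lemma 5 gives $\mu_s(D)\ge\mu+\Delta/10-4\kappa\sqrt s\ge\mu$. By Lemma 1, the new residual $\rho$ is within $\eta$ of $\rho^0$. Thus all but $2n+4$ reader atoms keep slack at least $\eta$, and $\chi(x)\langle S_*,\rho\rangle\ge\eta$.

Every symmetry of either simplex, extended by the identity, fixes the input and permutes the atoms of $D$. It therefore fixes $\rho$. The vertices of a simplex thus have equal inner products with $\rho$, and these vanish because the vertices sum to zero. The two switch groups consequently have correlations

$$\sqrt{1-\kappa^2}\,\nu\langle e_0,\rho\rangle\pm\kappa\langle S_*,\rho\rangle .$$

Both values are positive, since $\nu\langle e_0,\rho\rangle\ge\lambda-\eta$. Both are at most $\lambda$ by (2). The group of sign $-\chi(x)$ is therefore inactive, with slack at least

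$$2\kappa\eta=\lambda^3\eta^3/18>U^{-18n-52}\ge U^{-70n}\ge\tau .$$

The reconstruction has $e_0$-coordinate $1/2-\langle e_0,\rho\rangle\ge1/5$. So the coefficients of the other group sum to at least $1/(5\nu)$. Give the two groups weights $\pm5\nu$, and the reader weight zero. The prediction then has sign $\chi(x)$ and magnitude at least one. The norm of the predictor is $5\nu\sqrt{p_++p_-}$, which equals $5$ in case (i) and is at most $16/\Delta$ in case (ii).

When $\chi(x)=1$, at most $p_++2n+4\le s$ atoms have slack at most $\tau$, so the margin exceeds $\tau$. In case (i) the same is true when $\chi(x)=-1$, because $p_-=p_+$. Lemma 4(a) now gives (i), and Lemma 4(b) gives (ii). ∎

*Proof of Corollary 1.* Integrating Theorem 2 over $\delta$ gives the upper bound. For large $s$, the assumption $R/s\ge K^\alpha$ implies the size conditions of Theorem 3. Part (iii) applies, as does (ii) if $\mu<3/4$ and (i) if $\mu<1/2$. Since $\log(R/s)\ge\alpha\log K$ and $k\le U\le K$, the largest of these lower bounds has the stated order. ∎

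## 6 Discussion and open problems

Without a quantitative margin, the atoms left over after forming a tie play the role that depth plays in a neural network. Each contributes order $dk\log k$ to the capacity in the regime of Corollary 1. A margin $\tau$ limits their total contribution to order $dk\log(1/\tau)$. Incoherence $1/2$ removes this contribution from the leading term, and incoherence $3/4$ removes it entirely.

Several cases remain open. Theorem 3(ii) omits a window of width $4/\sqrt s$ below $3/4$. Our lower bounds require $\lambda=O(1/\sqrt s)$, and the thresholds may move when $\lambda$ is larger. Finally, the hard distributions are finitely supported and specified to high precision. It would be useful to know the optimal bound under a smoothness assumption on $\Pi$.

## Appendix A: Proof of the Stability Dichotomy

### A.1 Transferring incoherence to denser vectors

Part (a) below is the familiar averaging over principal submatrices; see, for example, Blekherman et al. (2022). Part (b) refines the Maurey-type transfer principle of Oliveira (2013) and Lecué and Mendelson (2017, Lemma 2.7). Their inequality would place our second threshold at $4/5$. We reach $3/4$ by sampling one block of coordinates without replacement.

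**Lemma 8 (Transfer).** *Let $D\in\mathcal D_\mu$, $s\ge4$, $a=1-\mu$ and $h=\lfloor s/2\rfloor$.*

*(a) If $v$ is $t$-sparse and $t\ge s$, then $\|Dv\|^2\ge\big(1-a\frac{t-1}{s-1}\big)\|v\|^2$.*

*(b) For every $v$ and every $T\subseteq[k]$ with $|T|=p\ge h$,*

$$\|Dv\|^2\ge\|v_T\|^2-\frac a{h-1}\Big((p-1)\|v_T\|^2+\|v_{T^c}\|_1^2\Big).$$

*Proof.* The matrix $M=D^TD-\mu I$ has diagonal entries at most $a$, and its quadratic form is nonnegative on $s$-sparse vectors.

Let $S$ be a uniform $h$-subset of $T$. Put $\pi=h/p$, $\pi'=(h-1)/(p-1)$ and $X=v_S/\sqrt{\pi\pi'}$. Then

$$\mathsf EX=\sqrt{\pi/\pi'}\,v_T,\qquad \mathsf E\,X^TMX\le v_T^TMv_T+a(1/\pi'-1)\|v_T\|^2.$$

The same calculation with $s$-subsets of a set of size $\min\{t,k\}$ containing the support of $v$ proves (a).

For (b), let $Y_1,\dots,Y_h$ be independent. Each equals $\|v_{T^c}\|_1\operatorname{sign}(v_i)e_i$ with probability $|v_i|/\|v_{T^c}\|_1$ for $i\notin T$, or is zero if $v_{T^c}=0$. For $Y=\sum_iY_i/\sqrt{h(h-1)}$,

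$$\mathsf EY=\sqrt{h/(h-1)}\,v_{T^c},\qquad \mathsf E\,Y^TMY\le v_{T^c}^TMv_{T^c}+\frac{a\|v_{T^c}\|_1^2}{h-1}.$$

Let $\zeta$ be a random sign with mean $\sqrt{\pi'(h-1)/(\pi h)}\le1$, and take $X,Y,\zeta$ independent. The vector $X+\zeta Y$ is $s$-sparse, so

$$0\le\mathsf E(X+\zeta Y)^TM(X+\zeta Y)\le v^TMv+a(1/\pi'-1)\|v_T\|^2+\frac{a\|v_{T^c}\|_1^2}{h-1}.$$

Substituting $v^TMv\le\|Dv\|^2-\mu\|v_T\|^2$ gives (b). ∎

### A.2 Proof of Theorem 1

Drop $x$ from the notation. By Lemma 1, any $z,z'\in Z$ satisfy $\|D(z-z')\|\le\eta$ for some $D\in\mathcal D_\mu$, and their $\ell_1$ norms differ by at most $\eta$. Call a coefficient *large* if its magnitude exceeds $\beta=\sqrt{2s}\,\eta$. The other coefficients of an $s$-sparse code have total magnitude at most $s\beta$.

The trivial bound $N\le(2k+1)^s$ proves both parts when $s<6$. It also proves (a) when $\mu\le1/4$ and (b) when $\mu\le2/3$. We may decrease $\mu$ to the relevant threshold, so only the ranges treated below remain. Write $a=1-\mu$.

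**Part (a), for $1/4\le\mu\le1/2$.** Put $t=\lfloor(s-1)/a\rfloor$ and $j=2s-t$. Then

$$2\le j\le s,\qquad j\le4(1/2-\mu)s+3.$$

Lemma 8(a) gives

$$\|v\|\le\sqrt{2s}\,\|Dv\|\quad\text{for every $t$-sparse }v.\tag{6}$$

Suppose some $z\in Z_s$ has at most $s-j$ large coefficients, and let $\bar z$ retain only those. For each $z'\in Z_s$, the difference $\bar z-z'$ is $t$-sparse. By (6), its norm is at most $\sqrt{2s}(\eta+s\beta)$. Thus $\operatorname{diam}Z_s\le Cs^2\eta\le\gamma$.

Otherwise every member of $Z_s$ has more than $s-j$ large coefficients. For each $j$-set $J$ contained in the support of some member, fix one such member $z^J$. If the support of $z\in Z_s$ contains $J$, then $z-z^J$ is $t$-sparse, so $\|z-z^J\|\le\beta$. Hence $z$ has the same signs as $z^J$ at all the large coefficients of $z^J$, and has fewer than $j$ other nonzero coefficients. Including the members with fewer than $j$ nonzero coefficients, we get

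$$N\le(k^j+1)(2k+1)^j,$$

which proves (a).

**Part (b), for $2/3\le\mu\le3/4$.** Lemma 8(a), with $t=2s$, gives $\operatorname{diam}Z_s\le2\eta\le\beta$. Put $h=\lfloor s/2\rfloor$ and $p=\lfloor(h-1)/(2a)\rfloor$. Then

$$h\le p\le s,\qquad s-p\le4(3/4-\mu)s+4.$$

If $Z_s$ is empty, there is nothing to prove. Otherwise fix $z\in Z_s$. If $z$ has more than $p$ large coefficients, every member of $Z_s$ shares their signs, and $N\le(2k+1)^{s-p}$.

If not, choose a $p$-set $T$ containing its large coefficients. Let $z'\in Z$ be arbitrary, and put $v=z'-z$, $u=\|v_T\|$ and $\xi=2s\beta+\eta$. From $\|z'\|_1\le\|z\|_1+\eta$ we obtain

$$\|v_{T^c}\|_1\le\|v_T\|_1+\xi\le\sqrt p\,u+\xi.$$

Since $a/(h-1)\le1/(2p)$, Lemma 8(b) yields

$$2p\eta^2\ge u^2-2\sqrt p\,\xi u-\xi^2.$$

Therefore $u\le C\sqrt s\,\xi$ and $\|v\|\le Cs\xi\le Cs^3\eta$. For a sufficiently large $C_1$, this gives $\operatorname{diam}Z\le\gamma$. ∎
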